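\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bP}{\bm{P}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

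\begin{document}

\title{Exact Rates of Function and Gradient Approximation for Random Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many control algorithms represent an unknown function by a shallow neural network whose input parameters are drawn at random and then frozen. Policy evaluation needs such a network to be uniformly close to the function and to its gradient. Lamperski and Salapaka showed that $m$ random ReLU neurons make both errors $O((\log(m)/m)^{1/2})$. This paper determines the exact rates in every dimension $n\ge2$. With the same assumptions, sampling scheme and coefficient bounds, the function error is $O(m^{-1/2-3/(2n)})$ and the gradient error is $O(m^{-1/2-1/(2n)})$. There are no logarithmic factors, the dependence on the dimension is explicit, and one draw of the neurons serves all targets. In the uniform norm, these rates were known for networks whose input parameters are fitted to the target. For bounded sampling densities, we also show that neither rate can be improved for any individual non-affine target, however large the output coefficients are. As an application, we find the order of the number of neurons needed in policy evaluation.
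\end{abstract}

\section{Introduction}

Neural networks are a standard model for unknown dynamics and value functions in control \cite{vrabie,kamalapurkar}. Often the network has one hidden layer whose input parameters are frozen, so that learning the output parameters is a linear problem. Performance guarantees then depend on how well the frozen neurons can approximate the unknown function, uniformly over a region of the state space. Continuous-time policy evaluation also requires the gradient to be approximated.

Lamperski and Lekang \cite{LL} showed that $m$ independently drawn ReLU neurons approximate a smooth function on a ball in $\bbR^n$ with uniform error $O(m^{-1/2})$; see also \cite{gonon}. Lamperski and Salapaka \cite{LS} bounded the function and gradient errors simultaneously by $O((\log(m)/m)^{1/2})$. Both papers choose the output parameters by importance sampling.

Faster rates are known in neighboring settings. If the input parameters are fitted to the target, Siegel \cite{siegel}, building on Matou\v{s}ek \cite{mat95,mat96}, obtains uniform errors $O(m^{-1/2-3/(2n)})$ for the function and $O(m^{-1/2-1/(2n)})$ for the gradient. For random input parameters, Liu, Mao and Xu \cite{LMX} obtain $O((m/\log m)^{-1/2-3/(2n)})$ in $L_2$, and their method also bounds the gradient in $L_2$. He and Tian \cite{HT} remove the logarithm in $L_2$ by adding $O(m)$ deterministic neurons. Their rate in $L_p$, $2\le p<\infty$, is $m^{-1/2-(1+1/p)/n}$. The last two papers allow rougher targets than we do, but these bounds do not control the uniform error.

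Lower bounds for individual smooth targets were proved on the sphere in \cite{MX} and on bounded domains in \cite{LMX2}. They have the form $m^{-1/2}\underline h^{3/2}$, where $\underline h$ is the minimum separation of the input parameters. Independent samples have $\underline h$ of order $m^{-2/n}$, which gives only $m^{-1/2-3/n}$.

The main contribution of this paper is to show that, for $n\ge 2$ and under the assumptions of \cite{LS}, independent random neurons attain the uniform rates of \cite{siegel} with no logarithmic loss. The second contribution is a matching lower bound for every non-affine target, which needs no separation. The upper bound comes from a one-sided $L_1$ sampling inequality. The lower bound comes from a test function whose integral vanishes on every sampled hyperplane.

Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:pe} applies them to policy evaluation, and Section~\ref{sec:conclusion} concludes.

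\section{Function and Gradient Approximation}
\label{sec:upper}

\subsection{Background}

\paragraph*{Notation}
Random variables are bold, $j$ is the imaginary unit, and $\hat f(\omega)=\int_{\bbR^n}e^{-j2\pi\omega^\top x}f(x)dx$. Integrals over the unit sphere $\bbS^{n-1}$ use surface measure, whose total mass is $A_{n-1}$. Fix $R>0$ and set
\[
\cB=\{x\in\bbR^n:\|x\|_2\le R\},\qquad \Omega=\bbS^{n-1}\times[-R,R].
\]
The $L_p$ norm of a vector-valued function is the $L_p$ norm of its Euclidean length. The Frobenius norm is $\|\cdot\|_F$. The ReLU is $\sigma(t)=\max\{t,0\}$, and $\sigma'$ is the indicator of $[0,\infty)$.

The input parameters $\btheta_i=(\balpha_i,\bm t_i)$, $i=1,\ldots,m$, are independent samples from a probability density $P$ on $\Omega$. A \emph{network} is a function
\begin{equation}\label{eq:net}
\bm f_N(x)=a^\top x+b+\sum_{i=1}^m\bm c_i\sigma(\balpha_i^\top x-\bm t_i).
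\end{equation}
We use the two assumptions of \cite{LS}.

\begin{assumption}\label{as:smooth}
The function $f:\bbR^n\to\bbR$ is the inverse Fourier transform of $\hat f$, and $|\hat f(\omega)|(1+\|\omega\|_2^k)\le\rho$ for all $\omega$, where $k\ge n+3$ and $\rho>0$.
\end{assumption}

\begin{assumption}\label{as:pos}
$P_{\min}:=\inf_\Omega P>0$.
\end{assumption}

Set $\beta=2RA_{n-1}P_{\min}\in(0,1]$. The uniform density has $\beta=1$.

\subsection{A Sharp Approximation Result}

For $m\ge1$ and $\delta\in(0,1)$, let $L=\log(e/\delta)$ and
\[
\varepsilon_0=\sqrt n\,m^{-\frac12-\frac3{2n}}+\Big(\frac Lm\Big)^{1+\frac1n},
\qquad
\varepsilon_1=\sqrt n\,m^{-\frac12-\frac1{2n}}+\frac Lm .
\]
The following theorem is the main result. Its proof, in Subsection~\ref{ss:pf}, uses the lemmas of Subsection~\ref{ss:lemmas}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $m\ge1$, $\delta\in(0,1)$, and let Assumption~\ref{as:pos} hold. With probability at least $1-\delta$, for every $f$ satisfying Assumption~\ref{as:smooth} there is a network \eqref{eq:net} such that
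\begin{subequations}\label{eq:main}
\begin{align}
\|\bm f_N-f\|_{L_\infty(\cB)}&\le C\,\frac{\rho R}{\beta^{1/n}P_{\min}}\,\varepsilon_0,\\
\|\nabla\bm f_N-\nabla f\|_{L_\infty(\cB)}&\le C\,\frac{\rho}{P_{\min}}\,\varepsilon_1,
\end{align}
\end{subequations}
and whose output parameters satisfy
\begin{equation}\label{eq:coef}
\|a\|_2\le4\pi A_{n-1}\rho,\qquad |b|\le(2+4\pi R)A_{n-1}\rho,\qquad |\bm c_i|\le\frac{8\pi^2\rho}{mP_{\min}}.
\end{equation}
\end{theorem}

The bounds \eqref{eq:coef} are exactly those of \cite[Theorem 1]{LS}. The first terms of $\varepsilon_0$ and $\varepsilon_1$ dominate when $L\le m^{(n-1)/(2n+2)}$. So the rates $m^{-1/2-3/(2n)}$ and $m^{-1/2-1/(2n)}$ hold outside an event of probability $\exp(1-m^{(n-1)/(2n+2)})$, and this event does not depend on $f$. The case $n=1$ is elementary and is treated in Subsection~\ref{ss:scalar}.

\subsection{Technical Lemmas}
\label{ss:lemmas}

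In this section $C$ denotes an absolute constant that may change from line to line. The first lemma is the integral representation of \cite{LL,LS}. We repeat its derivation because we need a slightly smaller bound on $g$.

\begin{lemma}\label{lem:rep}
Under Assumption~\ref{as:smooth}, there are $a,b$ satisfying \eqref{eq:coef} and $g:\Omega\to\bbR$ with $|g|\le\frac{16}3\pi^2\rho$ such that, for $x\in\cB$,
\[
f(x)=a^\top x+b+\int_\Omega g(\alpha,t)\sigma(\alpha^\top x-t)\,dt\,d\alpha,\qquad
\nabla f(x)=a+\int_\Omega g(\alpha,t)\sigma'(\alpha^\top x-t)\alpha\,dt\,d\alpha .
\]
\end{lemma}

\begin{proof}
For $|y|\le R$, Taylor's formula at $-R$ gives
\[
e^{j2\pi sy}=e^{-j2\pi sR}\big(1+j2\pi s(y+R)\big)-4\pi^2s^2\int_{-R}^Re^{j2\pi st}\sigma(y-t)\,dt .
\]
Insert this into the Fourier inversion formula, with $\omega=s\alpha$ and $y=\alpha^\top x$, and take real parts. We obtain the first representation, with
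\[
g(\alpha,t)=-4\pi^2\re\int_0^\infty s^{n+1}\hat f(s\alpha)e^{j2\pi st}ds,
\]
$\|a\|_2\le2\pi\int\|\omega\|_2|\hat f|\,d\omega$, and $|b|\le\int(1+2\pi R\|\omega\|_2)|\hat f|\,d\omega$. The stated bounds follow from $\int_0^\infty s^i(1+s^k)^{-1}ds\le\frac1{i+1}+1$ for $0\le i\le n+1$. Dominated convergence gives the formula for $\nabla f$.
\end{proof}

For the rest of this subsection, let $n\ge2$ and $R=1$. Write $\theta=(\alpha,t)$ and $\bar x=(x,-1)$, so that $\theta^\top\bar x=\alpha^\top x-t$. For a function $F$ on $\Omega$, let $P[F]=\bbE[F(\btheta_1)]$ and $\bP_m[F]=\frac1m\sum_iF(\btheta_i)$. The corresponding measures of a set $E$ are $P(E)$ and $\bP_m(E)$.

The next lemma is a vector-valued form of the partial coloring step in Matou\v{s}ek's discrepancy bound for half-spaces \cite{mat95}. The use of Gaussian measure for this purpose goes back to Gluskin \cite{gluskin}.

\begin{lemma}\label{lem:balance}
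Let $(\bm w_i,\bxi_i)$, $i=1,\ldots,d$, be random vectors in $\bbR^{2n+1}\times\bbR^{n+1}$ with $\|\bm w_i\|_2\le1$. Let $\Phi(x)$ be the matrix whose $i$th column is $\bbE[\bm w_i\sigma'(\bxi_i^\top\bar x)]$. Then there is a nonzero $\lambda\in\bbR^d$ such that
\[
\sup_{x\in\bbR^n}\|\Phi(x)\lambda\|_2\le C\sqrt n\,d^{-\frac12-\frac1{2n}}\|\lambda\|_1 .
\]
\end{lemma}

\begin{proof}
The sets $\{\xi:\xi^\top\bar x\ge0\}$, $x\in\bbR^n$, have VC-dimension at most $n$. Indeed, given $n+1$ points $(\alpha_i,t_i)\in\bbR^{n+1}$, choose $\nu\ne0$ with $\sum\nu_i\alpha_i=0$. Then $\sum\nu_i(\alpha_i^\top x-t_i)$ is constant in $x$. After possibly changing the sign of $\nu$, either this constant is negative, or it is zero and some $\nu_i<0$. In both cases no $x$ has $\alpha_i^\top x\ge t_i$ exactly when $\nu_i\ge0$.

Let $\Delta(x,x')=\frac1d\sum_i\bbP\big(\sigma'(\bxi_i^\top\bar x)\ne\sigma'(\bxi_i^\top\bar x')\big)$. Then
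\[
\|\Phi(x)\|_F^2\le d,\qquad \|\Phi(x)-\Phi(x')\|_F^2\le d\,\Delta(x,x').
\]
Haussler's theorem \cite[Corollary 1]{haussler} states that, for $0<\epsilon\le1$, a class of VC-dimension at most $n$ has an $\epsilon$-cover of size at most $e(n+1)(2e/\epsilon)^n$ in $L_1$ of any probability measure. For $\ell\ge0$, let $\cN_\ell$ be such a $4^{-\ell}$-cover of $\bbR^n$ with respect to $\Delta$. Let $\cY_0=\{\Phi(x):x\in\cN_0\}$. For $\ell\ge1$, let $\cY_\ell=\{\Phi(x)-\Phi(x^-):x\in\cN_\ell\}$, where $x^-$ is a point of $\cN_{\ell-1}$ nearest to $x$.

Put $s_\ell=\ell+3-\frac1n\log_4d$. Each matrix in $\cY_\ell$ has Frobenius norm at most
\[
2^{1-\ell}\sqrt d=16\cdot2^{-s_\ell}d^{\frac12-\frac1{2n}} .
\]
Since $2n+1\le3^n$ and $e(n+1)\le3^n$, these matrices have at most $(64\cdot4^\ell)^n=d\,4^{ns_\ell}$ rows in total.

Set $\tau_\ell=4^{s_\ell}$ if $s_\ell\le0$, and $\tau_\ell=\sqrt{8n(s_\ell+1)}$ otherwise. Let $W$ be the set of $\lambda\in\bbR^d$ such that $|y^\top\lambda|\le\tau_\ell\|y\|_2$ for every $\ell$ and every row $y^\top$ of every matrix in $\cY_\ell$. By \v{S}id\'ak's inequality \cite{sidak}, the standard Gaussian measure of a countable intersection of symmetric slabs is at least the product of their measures. For a standard normal $\bm z$, the quantity $-\log\bbP(|\bm z|\le\tau)$ is at most $\log(3/\tau)$ when $\tau\le1$, and at most $2e^{-\tau^2/2}$ when $\tau\ge2$. So the Gaussian measure of $W$ is at least
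\[
\exp\Big(-d\sum_{s_\ell\le0}16^{s_\ell}\log(3\cdot4^{-s_\ell})-2d\sum_{s_\ell>0}4^{ns_\ell}e^{-4n(s_\ell+1)}\Big)\ge e^{-Cd}.
\]
The Gaussian measure of $\{\|\lambda\|_1\le cd\}$ is at most its volume, $(2cd)^d/d!\le(2ec)^d$. Hence, for a small absolute $c>0$, some $\lambda\in W$ has $\|\lambda\|_1\ge cd$.

This $\lambda$ satisfies $\|Y\lambda\|_2\le\tau_\ell\|Y\|_F$ for $Y\in\cY_\ell$. Every $\Phi(x)$ is a limit of finite sums $Y_0+Y_1+\cdots$ with $Y_\ell\in\cY_\ell$. Therefore
\[
\|\Phi(x)\lambda\|_2\le16\,d^{\frac12-\frac1{2n}}\sum_{\ell\ge0}2^{-s_\ell}\tau_\ell\le C\sqrt n\,d^{\frac12-\frac1{2n}},
\]
and the claim follows from $\|\lambda\|_1\ge cd$.
\end{proof}

We next compare true and empirical probabilities when a margin is available. A family of pairs of sets $(D,E)$, with $D\subset E$, \emph{shatters} $\theta_1,\ldots,\theta_d$ if for every $I\subset\{1,\ldots,d\}$ some pair has $\theta_i\in D$ for all $i\in I$ and $\theta_i\notin E$ for all $i\notin I$. The first half of the proof below is the disambiguation procedure of Alon, Hanneke, Holzman and Moran \cite{AHHM}. The second half is classical symmetrization.

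\begin{lemma}\label{lem:margin}
Let $\cH$ be a countable family of pairs of measurable sets $D\subset E\subset\Omega$ that shatters no more than $\varrho m$ points, where $0<\varrho\le1$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$, all pairs in $\cH$ satisfy
\[
P(D)\le1.1\,\bP_m(E)+C\big(\varrho^{0.9}+\tau/m\big).
\]
\end{lemma}

\begin{proof}
Fix points $\theta_1,\ldots,\theta_{2m}$. We first construct a collection $\cJ$ of at most $\exp(Cm\varrho^{0.9})$ index sets such that every pair in $\cH$ has some $J\in\cJ$ with
\begin{equation}\label{eq:sandwich}
\{i:\theta_i\in D\}\subset J\subset\{i:\theta_i\in E\}.
\end{equation}
For $\cG\subset\cH$, let $S(\cG)$ be the number of index sets that $\cG$ shatters. The empty set counts when $\cG$ is nonempty. Let $\cG_i^+$ consist of the pairs in $\cG$ with $\theta_i\in D$, and $\cG_i^-$ of those with $\theta_i\notin E$. A set shattered by either of these omits $i$ and is shattered by $\cG$. If it is shattered by both, then $\cG$ also shatters its union with $\{i\}$. Thus $S(\cG_i^+)+S(\cG_i^-)\le S(\cG)$.

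Given $(D,E)\in\cH$, start from $\cG=\cH$ and process $i=1,\ldots,2m$ in order. By default, put $i$ in $J$ exactly when $S(\cG_i^+)\ge S(\cG_i^-)$. If the default would violate \eqref{eq:sandwich}, make the opposite choice, mark $i$, and replace $\cG$ by whichever of $\cG_i^\pm$ contains $(D,E)$. Each mark at least halves $S(\cG)$, and $\cG$ stays nonempty. So there are at most $\log_2S(\cH)$ marks. The set of marks determines $J$.

For every $y>0$, there are at most $\exp(Cmy^{0.95})$ index sets of size at most $2my$. This follows from the bound $(e/y)^{2my}$ if $y\le1$, and from $2^{2m}$ otherwise. One application gives $\log_2S(\cH)\le Cm\varrho^{0.95}$. A second application, to the sets of marks, gives $|\cJ|\le\exp(Cm\varrho^{0.9})$.

Now let $\Lambda\ge2\cdot10^4$, and call the sample bad if some pair has $mP(D)>1.1\,m\bP_m(E)+\Lambda$. Let $\bP_m'$ be the empirical measure of a second independent sample. Given a bad sample and such a pair, Chebyshev's inequality gives $\bP_m'(D)\ge0.99P(D)$ with probability at least $1/2$. In that case
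\begin{equation}\label{eq:ghost}
m\bP_m'(D)-1.08\,m\bP_m(E)>0.99\Lambda .
\end{equation}
Condition on the $2m$ points. Independently for each $i$, exchange the $i$th points of the two samples with probability $1/2$. This preserves their joint law. If \eqref{eq:ghost} holds for some pair, then some $J\in\cJ$ has $\sum_i\bm X_i>0.99\Lambda$. Here $\bm X_i$ is the indicator that the $i$th point of the second sample has its index in $J$, minus $1.08$ times the same indicator for the first sample.

For fixed $J$, the $\bm X_i$ are independent. Each is either a nonpositive constant or uniform on $\{1,-1.08\}$, so $\bbE[e^{\bm X_i/20}]\le1$. By Markov's inequality and a union bound, the sample is bad with probability at most $2\exp(Cm\varrho^{0.9}-0.99\Lambda/20)$. Take $\Lambda$ to be a large absolute multiple of $m\varrho^{0.9}+\tau$.
\end{proof}

We now view neurons and their derivatives as functions of the parameter $\theta$. For $r>0$, let $\cK_r$ be the convex hull of the \emph{generators}
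\begin{equation}\label{eq:gen}
\theta\mapsto\pm\frac{\sigma(\theta^\top\bar x)}{20r},\qquad
\theta\mapsto(v^\top\alpha)\,\sigma'(\theta^\top\bar x),
\end{equation}
where $x$ and $v$ range over the rational points of the unit ball. Note that $\cK_r=-\cK_r$. For $s>0$, set $N_s=1/(\beta s^n)$.

\begin{lemma}\label{lem:smooth}
For each $s\ge r$ there are at most $N_s$ disjoint cells in $\Omega$ and a linear operator $T_s$ with the following properties.
\begin{enumerate}
\item[(i)] $T_sF$ is constant on each cell and zero outside the cells. The vector of its values on the cells has $1$-norm at most $N_sP[|F|]$.
\item[(ii)] $|F-T_sF|\le3s/r$ everywhere, for all $F\in\cK_r$.
\item[(iii)] For any $\theta_1,\ldots,\theta_d\in\Omega$ there is a nonzero $\lambda\in\bbR^d$ with
\[
\sup_{F\in\cK_r}\Big|\sum_{i=1}^d\lambda_i(F-T_sF)(\theta_i)\Big|\le C\,\frac sr\sqrt n\,d^{-\frac12-\frac1{2n}}\|\lambda\|_1 .
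\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $s\le1$. Partition the sphere into the Voronoi regions of a maximal $2\pi s$-separated set in geodesic distance. Each region has diameter at most $4\pi s$ and contains an open cap of radius $\pi s$. Since $\sin(sy)\ge s\sin y$ on $[0,\pi]$, the relative area of that cap is
\[
\int_0^{\pi s}\sin^{n-2}y\,dy\Big/\int_0^\pi\sin^{n-2}y\,dy\ge s^{n-1}.
\]
Split $[-1,1]$ into $\lfloor1/s\rfloor$ equal intervals, and let the cells be the products of regions and intervals. Each cell has diameter at most $14s$ and probability at least $\beta s^n$. Let $T_s$ be conditional expectation under $P$ given the cell. Then (i) holds. For $\theta\in\Omega$, let $\btheta'=(\balpha',\bm t')$ have the law $P$ conditioned on the cell of $\theta$.

If $s>1$, take no cells, $T_s=0$ and $\btheta'=0\in\bbR^{n+1}$. In both cases $\|\theta-\btheta'\|_2\le14s$, and $T_sF(\theta)=\bbE[F(\btheta')]$ for each formula $F$ in \eqref{eq:gen}.

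Let $\btheta''$ be uniform on the segment from $\btheta'$ to $\theta$. Let $(\bm w,\bxi)$ equal each of
\[
\big((\alpha,0),\,\theta\big),\qquad\big((-\balpha',0),\,\btheta'\big),\qquad\Big(\big(0,\tfrac{\theta-\btheta'}{14s}\big),\,\btheta''\Big)
\]
with probability $1/3$, where $\bm w\in\bbR^n\times\bbR^{n+1}$. Then $\|\bm w\|_2\le1$, and every generator satisfies
\[
(F-T_sF)(\theta)=y^\top\bbE[\bm w\,\sigma'(\bxi^\top\bar x)].
\]
For the second type of generator, $y=(3v,0)$. For the first type, integrating $\sigma'$ along the segment gives $y=\pm(0,\frac{42s}{20r}\bar x)$. In both cases $\|y\|_2\le3s/r$, and $y$ does not depend on $\theta$. This proves (ii) for generators, and Lemma~\ref{lem:balance} proves (iii) for generators. Both bounds pass to convex combinations.
\end{proof}

The next lemma is the central step. It is a one-sided discretization inequality, of the kind surveyed in \cite{LMT}, with an additive tolerance. Treating level sets one at a time follows \cite{BLM,HR}, and using discrepancy to bound shattering with a margin follows \cite{AGHM}. To avoid logarithms, we use coarser cells at higher levels, which makes the errors form a geometric series.

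\begin{lemma}\label{lem:sampling}
There is an absolute constant $\kappa\ge1$ such that the following holds for $\eta=\kappa\varepsilon_1$ and $r=\kappa\beta^{-1/n}\varepsilon_0/\varepsilon_1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:sampling}
P[|F|]\le\max\big\{\eta,\ \tfrac32\bP_m[|F|]\big\}\qquad\text{for all }F\in\cK_r .
\end{equation}
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $\kappa$, which is chosen last. The ratio $\varepsilon_0/\varepsilon_1$ is a weighted average of $m^{-1/n}$ and $(L/m)^{1/n}$. Hence
\[
N_r\le m/\kappa,\qquad r\le\kappa\big(L/(\beta m)\big)^{1/n}.
\]
Let $\cF$ be the countable set of convex combinations of generators that have rational weights and satisfy $P[|F|]\le\eta$.

\emph{Step 1: A uniform bound.} Use Lemma~\ref{lem:smooth}(i) and (ii) with $s=\kappa(L/(\beta m))^{1/n}$. We have $N_s\eta\le\varepsilon_1m/L$. Since $\varepsilon_0\ge(L/m)^{1+1/n}$, we also have $s/r\le\varepsilon_1m/L$. So every $F\in\cF$ satisfies
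\[
|F|\le h_*:=4\varepsilon_1m/L .
\]

\emph{Step 2: One level.} Let $\zeta=1.1$ and $h_\ell=\zeta^\ell\eta/100$ for integers $\ell$. Let $\ell_*$ be the largest integer with $h_{\ell_*}\le h_*$. If $\ell_*<0$, this step is not needed and the sums in Step 3 are empty. Otherwise fix $0\le\ell\le\ell_*$ and put
\[
\gamma=h_\ell/30,\qquad s=\zeta^{\ell/12}r .
\]
Then $h_{\ell+1}=h_\ell+3\gamma$. Because $n\ge2$, we have $N_s\le\zeta^{-\ell/6}m/\kappa$.

For $F\in\cF$, let $Q_F$ be $T_sF$ rounded toward zero to a multiple of $\gamma$, and let $\cQ_\ell=\{Q_F:F\in\cF\}$. The values of $Q_F/\gamma$ form an integer vector with at most $N_s$ entries and $1$-norm at most $N_s\eta/\gamma=3000N_s\zeta^{-\ell}$. For $0<z<1$, summing $z^{\|y\|_1}$ over all integer vectors $y$ shows that
\[
|\cQ_\ell|\le z^{-3000N_s\zeta^{-\ell}}\Big(\frac{1+z}{1-z}\Big)^{N_s}.
\]
Taking $z=\zeta^{-\ell}/2$ gives
\begin{equation}\label{eq:count}
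\log|\cQ_\ell|\le CN_s(\ell+1)\zeta^{-\ell}\le C\kappa^{-1}m\,\zeta^{-1.1\ell}.
\end{equation}

Fix $Q\in\cQ_\ell$ and consider the pairs, indexed by $F\in\cF$,
\[
D_F=\{Q+F-T_sF>h_\ell+2\gamma\},\qquad E_F=\{Q+F-T_sF>h_\ell+\gamma\}.
\]
Suppose they shatter $\theta_1,\ldots,\theta_d$, and take $\lambda$ from Lemma~\ref{lem:smooth}(iii). Let $F$ realize the index set $\{i:\lambda_i>0\}$, and let $F'$ realize its complement. Then
\[
\gamma\|\lambda\|_1\le\sum_i\lambda_i\big((F-T_sF)-(F'-T_sF')\big)(\theta_i)\le C\zeta^{\ell/12}\sqrt n\,d^{-\frac{n+1}{2n}}\|\lambda\|_1 .
\]
Since $\gamma\ge\kappa\zeta^\ell\sqrt n\,m^{-\frac{n+1}{2n}}/3000$, we get $(d/m)^{\frac{n+1}{2n}}\le C\kappa^{-1}\zeta^{-11\ell/12}$. For large $\kappa$ the right side is at most $1$. As $2n/(n+1)\ge4/3$, it follows that
\[
\frac dm\le\varrho:=\big(C\kappa^{-1}\zeta^{-11\ell/12}\big)^{4/3},\qquad \varrho^{0.9}\le C\kappa^{-1}\zeta^{-1.1\ell}.
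\]

Apply Lemma~\ref{lem:margin} for each $\ell$ and each $Q\in\cQ_\ell$, with $\tau=L+\ell_*-\ell+\log|\cQ_\ell|$. The total failure probability is at most $e^{-L}\sum_{i\ge0}e^{-i}\le\delta$. When $Q=Q_F$, we have $\{F>h_{\ell+1}\}\subset D_F$ and $E_F\subset\{F>h_\ell\}$. So, by \eqref{eq:count}, with probability at least $1-\delta$ all $F\in\cF$ and all $0\le\ell\le\ell_*$ satisfy
\begin{equation}\label{eq:level}
P(F>h_{\ell+1})\le1.1\,\bP_m(F>h_\ell)+C\kappa^{-1}\zeta^{-1.1\ell}+C\,\frac{L+\ell_*-\ell}m .
\end{equation}

\emph{Step 3: Summing the levels.} Work on the event \eqref{eq:level}. We have $h_{\ell+2}-h_{\ell+1}=\zeta^2(h_\ell-h_{\ell-1})$ and $\sum_{\ell\ge0}(h_\ell-h_{\ell-1})\bP_m(F>h_\ell)\le\bP_m[\sigma(F)]$. Therefore
\begin{align*}
P[\sigma(F)]&\le h_1+\sum_{\ell=0}^{\ell_*}(h_{\ell+2}-h_{\ell+1})P(F>h_{\ell+1})\\
&\le0.011\eta+1.331\,\bP_m[\sigma(F)]+\frac{C\eta}\kappa\sum_{\ell\ge0}\zeta^{-0.1\ell}+\frac{Ch_*}m\sum_{i\ge0}\zeta^{-i}(L+i).
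\end{align*}
Since $L\ge1$ and $h_*L/m=4\eta/\kappa$, the last two terms total at most $C\eta/\kappa$. Choose $\kappa$ so large that this is at most $0.039\eta$. Adding the bounds for $F$ and $-F$ gives
\[
P[|F|]\le1.331\,\bP_m[|F|]+\eta/10 .
\]
Every $F\in\cK_r$ with $P[|F|]\le\eta$ is a uniform limit of members of $\cF$, so it satisfies this inequality too. If $F\in\cK_r$ has $P[|F|]>\eta$, apply the inequality to $\eta F/P[|F|]\in\cK_r$. This gives $0.9P[|F|]\le1.331\bP_m[|F|]$, which implies \eqref{eq:sampling}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ss:pf}

Take $a,b,g$ from Lemma~\ref{lem:rep}. Let $G=g/P$, so that $|G|\le M:=16\pi^2\rho/(3P_{\min})$ and
\[
f(x)-a^\top x-b=\bbE\big[G(\btheta_1)\sigma(\balpha_1^\top x-\bm t_1)\big].
\]
Dividing $x$, $t$ and the function values by $R$ preserves this identity. It also preserves $M$, $\beta$, the gradients and the coefficients $\bm c_i$. So we may take $R=1$ and multiply the function error by $R$ afterwards.

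Work on the event \eqref{eq:sampling}, which does not involve $f$. Let $\cK$ be the convex hull of finitely many generators. By the minimax theorem for bilinear functions on polytopes,
\[
\min_{\|c\|_\infty\le\frac{3M}{2m}}\ \max_{F\in\cK}\Big(P[GF]-\sum_{i=1}^mc_iF(\btheta_i)\Big)
=\max_{F\in\cK}\Big(P[GF]-\tfrac32M\bP_m[|F|]\Big)\le M\eta .
\]
The cube is compact and the set of generators is symmetric. Hence a single vector $\bm c$ in the cube satisfies $|P[GF]-\sum_i\bm c_iF(\btheta_i)|\le M\eta$ for all generators $F$. Since $3M/2=8\pi^2\rho/P_{\min}$, the bounds \eqref{eq:coef} hold.

The first type of generator gives
\[
|f(x)-\bm f_N(x)|\le20rM\eta=20\kappa^2M\beta^{-1/n}\varepsilon_0
\]
at rational $x\in\cB$, and so on all of $\cB$. The second type gives $\|\nabla f(x)-\nabla\bm f_N(x)\|_2\le\kappa M\varepsilon_1$ at rational $x\in\cB$ off the hyperplanes $\balpha_i^\top x=\bm t_i$. Both gradients are continuous off these hyperplanes, so the bound holds almost everywhere. This proves \eqref{eq:main}. \qed

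\subsection{The Scalar Case}
\label{ss:scalar}

For $n=1$ a network is a linear spline, and a local argument suffices. Taking $K$ below to be a small multiple of $\beta m/\log(m/\delta)$ gives function and gradient errors of orders $(\log(m/\delta)/m)^2$ and $\log(m/\delta)/m$.

\begin{proposition}
Let $n=1$, let Assumption~\ref{as:pos} hold, and set $w=2R/K$ for an integer $K\ge1$. With probability at least $1-200Ke^{-\beta m/(40000K)}$, every $f$ satisfying Assumption~\ref{as:smooth} has a network obeying \eqref{eq:coef} whose uniform function and gradient errors on $\cB$ are at most $26\pi^2\rho w^2$ and $26\pi^2\rho w$.
\end{proposition}

\begin{proof}
Cut both components of $\Omega$ into intervals of length $w$, and cut each interval into $100$ equal pieces. By Chernoff's bound, with the stated probability every piece has empirical mass at least $0.009P_{\min}w$. Choose a measure $\nu\le\bP_m$ that gives each piece exactly this mass.

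Let $F$ be affine on one of the intervals, $I$. Since $\int_I|F|\ge|F'|w^2/4$,
\[
\int_I|F|\,d\nu\ge0.9P_{\min}\Big(\int_I|F|-\frac{|F'|w^2}{100}\Big)\ge\frac23P_{\min}\int_I|F| .
\]
Let $M$ be as above. By the Hahn--Banach theorem there is a function $\chi$ with $|\chi|\le3M/2$ such that $\int_I\chi F\,d\nu=\int_IgF$ for all affine $F$. Let the $\bm c_i$ be the masses of $\chi\nu$ at the sample points. They satisfy \eqref{eq:coef}.

For almost every $x$, only the two intervals on which $\alpha x-t$ changes sign contribute to the error. On each of them, $|g|\,dt$ and $|\chi|\,d\nu$ have combined mass at most $2.35MP_{\min}w\le13\pi^2\rho w$. There we also have $\sigma(\alpha x-t)\le w$ and $\sigma'\le1$, which gives both bounds.
\end{proof}

\section{Matching Lower Bounds}
\label{sec:lower}

\subsection{A Saturation Result}

Affine functions are represented exactly by \eqref{eq:net}. For every other target, the rates of Theorem~\ref{thm:main} cannot be improved, even in $L_2$.

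\begin{theorem}\label{thm:lower}
Let $n\ge2$ and let $P$ be bounded above. Suppose $f$ satisfies Assumption~\ref{as:smooth} and is not affine on $\cB$. There are $c,C>0$, depending only on $f,n,R$ and $\sup P$, such that for all $m\ge1$, with probability at least $1-C/m$, every network \eqref{eq:net} with arbitrary output parameters satisfies
\[
\|\bm f_N-f\|_{L_2(\cB)}\ge c\,m^{-\frac12-\frac3{2n}},\qquad
\|\nabla\bm f_N-\nabla f\|_{L_2(\cB)}\ge c\,m^{-\frac12-\frac1{2n}} .
\]
\end{theorem}

When $P$ is bounded above and below, the two theorems give the exact order of both errors in every $L_p(\cB)$ with $2\le p\le\infty$.

\subsection{Technical Lemmas}

Rescale so that $R=1$. In this section constants may depend on $f$, $n$ and $\sup P$, but not on $m$. Let $\cR u(\alpha,t)$ be the Radon transform of $u$, that is, its integral over the hyperplane $\alpha^\top x=t$. If $u\in C^2(\bbR^n)$ is supported in $\cB$ and $v$ is a unit vector, then integrating by parts twice gives
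\begin{equation}\label{eq:radon}
\int\sigma(\alpha^\top x-t)\,\partial_v^2u(x)\,dx=(v^\top\alpha)^2\,\cR u(\alpha,t).
\end{equation}
So $\partial_v^2u$ is orthogonal to all networks if $\cR u$ vanishes at every $\btheta_i$. We will parameterize Radon transforms by polynomials, so that zeros can be inserted by multiplication.

Let $p=\sum_\ell p_\ell$ be a polynomial in $z\in\bbC^n$ with real coefficients, where $p_\ell$ is homogeneous of degree $\ell$. For $\varphi\in[0,\pi]$ define
\[
G_p(\alpha,\cos\varphi)=\im\big[e^{j\varphi}p(e^{j\varphi}\alpha)\big]=\sum_\ell p_\ell(\alpha)\sin((\ell+1)\varphi),
\]
and set $G_p(\alpha,t)=0$ for $|t|>1$. Write $\|\partial_\varphi^ip\|$ for the norm of $\partial_\varphi^i[p(e^{j\varphi}\alpha)]$ in $L_2(\bbS^{n-1}\times[0,2\pi])$. Let $U_\ell$ be the Chebyshev polynomial with $U_\ell(\cos\varphi)\sin\varphi=\sin((\ell+1)\varphi)$.

The next lemma is a quantitative special case of the range theorem for the Radon transform \cite{helgason}.

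\begin{lemma}\label{lem:range}
Let $p=(1-z^\top z)^{2n+8}\tilde p$, where $\tilde p$ is a real polynomial. Suppose $K\ge1$ and $\|\partial_\varphi^i\tilde p\|\le HK^i$ for $0\le i\le n+3$. Then there is a real $u\in C^2(\bbR^n)$, supported in $\cB$, such that $\cR u=G_p$ and, for all unit vectors $v$,
\[
\|\partial_v^iu\|_{L_2}\le CHK^{i+\frac{n-1}2},\qquad i=1,2 .
\]
\end{lemma}

\begin{proof}
At $z=e^{j\varphi}\alpha$ we have $1-z^\top z=-2je^{j\varphi}\sin\varphi$, so $G_p$ contains the factor $\sin^{2n+8}\varphi$. Each application of $\partial_t=-(\sin\varphi)^{-1}\partial_\varphi$ lowers the power of $\sin\varphi$ by at most two. Hence $G_p(\alpha,\cdot)\in C^{n+3}(\bbR)$, with derivatives bounded uniformly in $\alpha$, and
\begin{equation}\label{eq:Gder}
\|\partial_t^iG_p\|_{L_2(\Omega)}\le CHK^i,\qquad0\le i\le n+3 .
\end{equation}

The function $\sqrt{1-t^2}\,U_\ell(t)$ on $[-1,1]$ has the parity of $\ell$ and is orthogonal to polynomials of degree less than $\ell$. Its Fourier transform therefore has the form $s^\ell E_\ell(s^2)$, where $E_\ell$ is entire and $|E_\ell(s^2)|\le C_\ell e^{2\pi|\im s|}$. Define the entire function
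\[
\hat u(\omega)=\sum_\ell p_\ell(\omega)E_\ell(\omega^\top\omega).
\]
For real $s$, homogeneity gives
\begin{equation}\label{eq:slice}
\hat u(s\alpha)=\int G_p(\alpha,t)e^{-j2\pi st}dt .
\end{equation}
On $\bbR^n$, therefore, $\hat u(-\omega)=\overline{\hat u(\omega)}$ and $\hat u(\omega)=O(\|\omega\|_2^{-n-3})$. So the inverse transform $u$ is real and $C^2$.

If $s^2=\omega^\top\omega$ with $\omega\in\bbC^n$, then $2(\im s)^2=|s^2|-\re(s^2)\le2\|\im\omega\|_2^2$. Thus $|\hat u(\omega)|$ is bounded by a multiple of $e^{2\pi\|\im\omega\|_2}$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{hormander}, an entire function with this bound is the transform of a distribution supported in the unit ball. So $u$ is supported in $\cB$. By Fubini's theorem, $\hat u(s\alpha)$ is also the Fourier transform of $\cR u(\alpha,\cdot)$, and \eqref{eq:slice} gives $\cR u=G_p$.

Finally, for $i=1,2$, polar coordinates give
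\[
\|\partial_v^iu\|_{L_2}^2\le C\int_{\bbS^{n-1}}\int_{\bbR}|s|^{2i+n-1}|\hat u(s\alpha)|^2\,ds\,d\alpha .
\]
Use $|s|^{2i+n-1}\le K^{2i+n-1}(1+|s/K|^{2n+6})$, then Plancherel's theorem in \eqref{eq:slice}, and then \eqref{eq:Gder}.
\end{proof}

To insert the zeros we multiply one factor per sample point, a device familiar from Tur\'an's power sum method \cite{turan}. Nearby sample points cause no difficulty, because no interpolation system has to be inverted.

\begin{lemma}\label{lem:product}
Let $P$ be bounded above, $K=\lceil m^{1/n}\rceil$ and $\bm\varphi_i=\arccos\bm t_i$. There is a random real polynomial $\bm q$ that vanishes at all the points $e^{j\bm\varphi_i}\balpha_i$, such that $\bm q-1$ has no terms of degree less than $K$, and such that with probability at least $1-C/m$,
\begin{equation}\label{eq:qder}
\|\partial_\varphi^i\bm q\|\le CK^i,\qquad0\le i\le n+3 .
\end{equation}
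\end{lemma}

\begin{proof}
For $\alpha'\in\bbS^{n-1}$ and real $\varphi'$, set
\[
\psi_{\alpha',\varphi'}(e^{j\varphi}\alpha)=e^{2jnK(\varphi-\varphi')}\Big(\frac1K\sum_{\ell=0}^{K-1}e^{2j\ell(\varphi-\varphi')}\Big)^2\Big(\frac{U_{K-1}(\alpha^\top\alpha')}K\Big)^{2n}.
\]
The last factor is an even polynomial in $\alpha^\top\alpha'$ of degree less than $2nK$. For $z=e^{j\varphi}\alpha$ we have
\[
e^{2j\varphi}=z^\top z,\qquad e^{2jnK\varphi}(\alpha^\top\alpha')^{2i}=(z^\top\alpha')^{2i}(z^\top z)^{nK-i}.
\]
So the formula defines a polynomial in $z$ with no terms of degree less than $2nK$, and the formula remains valid for complex $\varphi$. This polynomial equals $1$ at $e^{j\varphi'}\alpha'$. Replacing $\varphi'$ by $-\varphi'$ conjugates its coefficients. Hence
\[
\bm q=\prod_{i=1}^m\bm q_i,\qquad\bm q_i=(1-\psi_{\balpha_i,\bm\varphi_i})(1-\psi_{\balpha_i,-\bm\varphi_i}),
\]
is real and has the required zeros and low-degree terms.

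To bound $\bm q$, we evaluate it at $e^{1/K+j\varphi}\alpha$. Summing the geometric series and using $|U_{K-1}(y)|\le\min\{K,(1-y^2)^{-1/2}\}$ gives
\[
|\psi_{\alpha',\varphi'}(e^{1/K+j\varphi}\alpha)|\le C\big(1+K|\sin(\varphi-\varphi')|\big)^{-2}\Big(1+K\sqrt{1-(\alpha^\top\alpha')^2}\Big)^{-2n}.
\]
The integral of the right side over $\bbS^{n-1}\times[0,2\pi]$, in either pair of variables, is at most $CK^{-1}K^{-(n-1)}\le C/m$. The density of $(\balpha_i,\bm\varphi_i)$ is at most $\sup P$. So, writing $y=(\alpha,\varphi)$, the independent and identically distributed functions $\bm X_i(y)=|\bm q_i(e^{1/K+j\varphi}\alpha)|^2-1$ satisfy
\[
|\bm X_i(y)|\le C,\qquad\bbE|\bm X_i(y)|\le C/m,\qquad\int|\bm X_i(y)|\,dy\le C/m .
\]

Let $\bm Z=\int\prod_i(1+\bm X_i(y))\,dy$. Independence gives $\bbE[\bm Z]\le C(1+C/m)^m\le C$ and
\[
\operatorname{Var}(\bm Z)=\iint\Big(\bbE\big[(1+\bm X_1(y))(1+\bm X_1(y'))\big]^m-\big(\bbE[1+\bm X_1(y)]\,\bbE[1+\bm X_1(y')]\big)^m\Big)dy\,dy' .
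\]
The two numbers raised to the power $m$ lie in $[0,1+C/m]$, and their difference is the covariance of $\bm X_1(y)$ and $\bm X_1(y')$. Thus
\[
\operatorname{Var}(\bm Z)\le Cm\iint\big|\operatorname{Cov}(\bm X_1(y),\bm X_1(y'))\big|\,dy\,dy'\le Cm\,\bbE\Big[\Big(\int|\bm X_1(y)|\,dy\Big)^2\Big]\le\frac Cm .
\]
By Chebyshev's inequality, $\bm Z\le C$ with probability at least $1-C/m$.

Let $\bm q^{(\ell)}$ be the homogeneous part of $\bm q$ of degree $\ell$. Parseval's identity in $\varphi$ gives
\[
\bm Z=\sum_\ell e^{2\ell/K}\|\bm q^{(\ell)}\|^2,\qquad\|\partial_\varphi^i\bm q\|^2=\sum_\ell\ell^{2i}\|\bm q^{(\ell)}\|^2 .
\]
Since $\ell^i\le i!\,K^ie^{\ell/K}$, the bound $\bm Z\le C$ implies \eqref{eq:qder}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $f$ is not affine on $\cB$, there are a unit vector $v$ and a smooth function $w$, supported in the interior of $\cB$, with $\int f\,\partial_v^2w\ne0$. Take $g$ from Lemma~\ref{lem:rep} and define
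\[
\Lambda(G)=\int_\Omega g\,(v^\top\alpha)^2G\,dt\,d\alpha=\int_{\bbS^{n-1}}\int_0^\pi\tilde g(\alpha,\varphi)\,G(\alpha,\cos\varphi)\,d\varphi\,d\alpha,
\]
where $\tilde g(\alpha,\varphi)=g(\alpha,\cos\varphi)(v^\top\alpha)^2\sin\varphi$ is bounded. By \eqref{eq:radon}, $\int f\,\partial_v^2u=\Lambda(\cR u)$ for every $u\in C^2(\bbR^n)$ supported in $\cB$. In particular, $\Lambda(\cR w)\ne0$.

We first replace $w$ by a polynomial that does not depend on $m$. In the sine series of $\cR w(\alpha,\cos\varphi)$, the coefficient of $\sin((\ell+1)\varphi)$ is $\frac2\pi\int w(x)U_\ell(\alpha^\top x)dx$. Since $U_\ell$ has the parity of $\ell$, this agrees on the sphere with a real homogeneous polynomial of degree $\ell$. The series converges in $L_2(d\alpha\,d\varphi)$. So one of its partial sums is a function $G_p$ with $\Lambda(G_p)\ne0$.

Multiply this $p$ by $\big(1-((1+z^\top z)/2)^i\big)^{2n+8}$. At $z=e^{j\varphi}\alpha$, these multipliers are uniformly bounded, and they tend to $1$ as $i\to\infty$ when $0<\varphi<\pi$. By dominated convergence and rescaling, we obtain a fixed real polynomial $p^\circ$, divisible by $(1-z^\top z)^{2n+8}$, with $\Lambda(G_{p^\circ})=2$.

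Now take $K$ and $\bm q$ from Lemma~\ref{lem:product} and work on the event \eqref{eq:qder}. By the product rule, Lemma~\ref{lem:range} applies to $p^\circ\bm q$ with $H\le C$. It gives a function $\bm u$ with $\cR\bm u=G_{p^\circ\bm q}$ and
\[
\cR\bm u(\btheta_i)=0\ \text{ for all }i,\qquad\|\partial_v\bm u\|_{L_2}\le CK^{\frac{n+1}2},\qquad\|\partial_v^2\bm u\|_{L_2}\le CK^{\frac{n+3}2}.
\]

The difference $\cR\bm u-G_{p^\circ}=G_{p^\circ(\bm q-1)}$ has norm at most $C$ in $L_2(d\alpha\,d\varphi)$, and contains only sine frequencies above $K$. By the Cauchy--Schwarz inequality, $|\Lambda(\cR\bm u)-2|$ is at most $C$ times the $L_2$ norm of the part of the sine series of $\tilde g$ above frequency $K$. That norm tends to zero as $K\to\infty$. Hence there is a deterministic $m_0$ such that $\Lambda(\cR\bm u)\ge1$ for $m\ge m_0$.

By \eqref{eq:radon}, every network is orthogonal to $\partial_v^2\bm u$. So for $m\ge m_0$,
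\[
1\le\int_\cB(f-\bm f_N)\,\partial_v^2\bm u=-\int_\cB\partial_v(f-\bm f_N)\,\partial_v\bm u .
\]
Applying the Cauchy--Schwarz inequality to each integral, with $K\le2m^{1/n}$, gives the two lower bounds. Increasing $C$ to at least $m_0$ makes the claim trivial for $m<m_0$. \qed

\section{Application to Policy Evaluation}
\label{sec:pe}

\subsection{General Theory}

Let $n\ge2$. Consider the system $\dot x=f_0(x)+g_0(x)u$ with running cost $q(x,u)$. The value function $V_\phi$ of a policy $u=\phi(x)$ satisfies
\begin{equation}\label{eq:bellman}
q(x,\phi(x))+\nabla V_\phi(x)^\top\big(f_0(x)+g_0(x)\phi(x)\big)=0 .
\end{equation}
As explained in \cite{LS}, the analyses in \cite{vrabie,kamalapurkar} assume that some network $\bm V_N$ achieves
\begin{equation}\label{eq:tol}
\max\big\{\|\bm V_N-V_\phi\|_{L_\infty(\cB)},\ \|\nabla\bm V_N-\nabla V_\phi\|_{L_\infty(\cB)}\big\}\le\epsilon .
\end{equation}
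Such a network leaves a residual of at most $\epsilon\|f_0+g_0\phi\|_{L_\infty(\cB)}$ in \eqref{eq:bellman}.

Suppose $V_\phi$ agrees on $\cB$ with a function satisfying Assumption~\ref{as:smooth}, and let Assumption~\ref{as:pos} hold. At a fixed confidence level, Theorem~\ref{thm:main} gives \eqref{eq:tol} with
\[
m=O\big(\epsilon^{-2n/(n+1)}\big)
\]
neurons, compared with $O(\epsilon^{-2}\log(1/\epsilon))$ from \cite{LS}. If $P$ is bounded above and $V_\phi$ is not affine on $\cB$, Theorem~\ref{thm:lower} shows that this order is necessary as $\epsilon\to0$.

In policy iteration, each policy is computed from the previous network, so its value function depends on the sampled neurons. A guarantee for one target chosen in advance does not cover this situation. Theorem~\ref{thm:main} covers, on a single event, all iterates whose value functions satisfy the smoothness assumption with a common $\rho$. That smoothness must be checked for the algorithm at hand.

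\subsection{Example}

Take $n=2$, $\dot x=u$, $q(x,u)=\frac12(\|x\|_2^2+\|u\|_2^2)$ and $\phi(x)=-x$. Then $V_\phi(x)=\frac12\|x\|_2^2$. Multiplying by a smooth cutoff equal to $1$ on $\cB$ gives a function that satisfies Assumption~\ref{as:smooth}. With uniformly sampled neurons, the best uniform errors have exact orders $m^{-5/4}$ for $V_\phi$ and $m^{-3/4}$ for $\nabla V_\phi$, with probability $1-O(1/m)$.

This target is a sum of two functions of one variable. Equally spaced neurons aligned with the axes therefore achieve errors $O(m^{-2})$ and $O(m^{-1})$. So Theorem~\ref{thm:lower} describes a property of random sampling, and it fails for general input parameters.

\section{Conclusion}
\label{sec:conclusion}

In dimension $n\ge2$, shallow ReLU networks with independent random input parameters approximate a smooth function and its gradient uniformly at the rates $m^{-1/2-3/(2n)}$ and $m^{-1/2-1/(2n)}$. The output parameters obey the same bounds as in \cite{LS}. For densities bounded above and below, the rates are exact for every non-affine target. The absolute constant produced by our proof is large, so we do not claim better numerical bounds for small networks. Also, the output parameters come from a convex minimax problem. Whether least squares attains the same uniform rates is not settled here.

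\end{document}
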